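\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\hx}{\hat{\mathbf{x}}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\noise}{\boldsymbol{\varepsilon}}
\newcommand{\nodes}{\mathcal{V}}
\newcommand{\edges}{\mathcal{E}}
\newcommand{\samp}{\mathcal{M}}
\newcommand{\partition}{\mathcal{F}}
\newcommand{\bd}{\partial\mathcal{F}}
\newcommand{\intra}{\overline{\partial\mathcal{F}}}
\newcommand{\emp}{\widehat{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Why is Network Lasso Accurate: A One-Step Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The network Lasso (nLasso) estimates a vector-valued graph signal from noisy labels at some of the nodes. Tran, Basirian and Jung bounded its error in total variation, for clustered signals, under a network compatibility condition. In this paper we prove their theorem, with the same hypotheses and constant, by a single chain of four inequalities. The chain bounds the whole error at once and needs no preliminary estimate of the error on the cluster boundaries. We also show that the constant is optimal, and that their network flow criterion gives a bound independent of the signal dimension.
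\end{abstract}

\section{Introduction}

In many datasets, similar data points are linked by the edges of a weighted graph, and the labels of the data points form a signal on that graph. Often only a few noisy labels are known. If the signal is constant on well-connected clusters, one can hope to fill in the rest. The network Lasso (nLasso) \cite{HLB} does so by fitting the known labels while penalizing variation along the edges.

Building on the scalar case \cite{JTM}, Tran, Basirian and Jung \cite[Theorem 2]{TBJ} proved that a network compatibility condition (NCC) makes the nLasso error at most a constant times the label noise. Their proof is elementary and works in stages. It bounds the error inside the clusters in terms of the error on the boundaries, bounds the boundary error by a second estimate, and substitutes one result into the other. The later version for localized regression \cite{JT} starts from the same splitting. The textbook argument for sparse vectors under the robust null space property \cite[Theorem 4.20]{FR} also has stages: it bounds the error off the support, then applies the property again to get the rest. For sparse vectors, Petersen and Jung \cite[Theorem 3.1]{PJ} prove the analogue of the nLasso bound, with the same constant after a change of parameters.

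In this paper we remove the stages. We show that the estimation error and the suitably weighted empirical error have a sum $D$ that is at most a fixed fraction of itself plus a multiple of the noise. Solving for $D$ gives the theorem. Two ideas are borrowed. Bounding a fitting error together with an estimation error is standard for the ordinary Lasso \cite[Theorem 6.1]{BG}, and step (b) below is the graph form of \cite[Lemma 4.15]{FR}. Our contribution is an arrangement that makes the intermediate estimates unnecessary. No cited result is used in the proofs.

\section{Problem Formulation}

The setting is that of \cite{TBJ}. Let $\mathcal{G}=(\nodes,\edges)$ be a finite undirected graph with edge weights $W_{i,j}\ge 0$. A graph signal $\vu$ assigns a vector $\vu[i]\in\mathbb{R}^p$ to each node $i$. For $\mathcal{S}\subseteq\edges$, write
\[
\|\vu\|_{\mathcal{S}} := \sum_{\{i,j\}\in\mathcal{S}} W_{i,j}\,\|\vu[i]-\vu[j]\|_2 .
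\]
The semi-norm $\|\vu\|_{\edges}$ is the \emph{total variation} of $\vu$. We call $\vu[i]-\vu[j]$ the \emph{jump} of $\vu$ across the edge.

Fix a partition $\partition$ of $\nodes$ into clusters. Its boundary $\bd$ consists of the edges joining different clusters, and $\intra:=\edges\setminus\bd$. The true signal $\vx$ is \emph{clustered}, that is, constant on each cluster. On a sampling set $\samp\subseteq\nodes$ we are given the labels
\begin{equation}
\label{eq:labels}
\vy[i]=\vx[i]+\noise[i], \qquad i\in\samp,
\end{equation}
where the noise vectors $\noise[i]$ are arbitrary. The empirical error of a signal $\vu$ and the total noise are
\[
\emp(\vu):=\sum_{i\in\samp}\|\vu[i]-\vy[i]\|_1,
\qquad
\eta:=\sum_{i\in\samp}\|\noise[i]\|_1=\emp(\vx).
\]
For a parameter $\lambda>0$, the nLasso returns any signal
\begin{equation}
\label{eq:nlasso}
\hx\in\argmin_{\vu:\nodes\to\mathbb{R}^p}\ \emp(\vu)+\lambda\|\vu\|_{\edges}.
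\end{equation}

\section{Why is Network Lasso Accurate?}

The compatibility condition says that a signal cannot vary much across the boundary unless it also varies inside the clusters or is large at the sampled nodes.

\begin{definition}[{\cite[Definition 1]{TBJ}}]
The set $\samp$ satisfies the NCC for $\partition$ with constants $K,L>0$ if every graph signal $\vz$ obeys
\begin{equation}
\label{eq:ncc}
(L/\sqrt{p})\,\|\vz\|_{\bd}\le K\sum_{i\in\samp}\|\vz[i]\|_2+\|\vz\|_{\intra}.
\end{equation}
\end{definition}

Dropping the non-negative term $K\emp(\hx)$ from the next statement gives exactly \cite[Theorem 2]{TBJ}.

\begin{theorem}
\label{thm:main}
Let $\vx$ be clustered, and let $\samp$ satisfy the NCC with $K>0$ and $L>\sqrt{p}$. Then every solution $\hx$ of \eqref{eq:nlasso} with $\lambda=1/K$ obeys
\begin{equation}
\label{eq:bound}
\|\hx-\vx\|_{\edges}+K\emp(\hx)\le K\Big(1+\frac{4\sqrt{p}}{L-\sqrt{p}}\Big)\eta .
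\end{equation}
\end{theorem}

\begin{proof}
Let $D$ be the left side of \eqref{eq:bound}, and put $\vz:=\hx-\vx$ and $\kappa:=2\sqrt{p}/(L+\sqrt{p})<1$. Then
\begin{equation}
\label{eq:chain}
\begin{aligned}
D-K\eta
&\overset{\text{(a)}}{\le} \|\vz\|_{\edges}+\|\vx\|_{\edges}-\|\hx\|_{\edges}
\overset{\text{(b)}}{\le} 2\|\vz\|_{\bd}\\
&\overset{\text{(c)}}{\le} \kappa\Big(K\sum_{i\in\samp}\|\vz[i]\|_2+\|\vz\|_{\edges}\Big)
\overset{\text{(d)}}{\le} \kappa\,(D+K\eta).
\end{aligned}
\end{equation}
\begin{itemize}
\item[(a)] Since $\hx$ is a minimizer, $K\emp(\hx)+\|\hx\|_{\edges}\le K\eta+\|\vx\|_{\edges}$.
\item[(b)] An edge inside a cluster contributes zero, since there $\vx$ has no jump and $\vz$, $\hx$ have the same jump. A boundary edge contributes at most $2W_{i,j}\|\vz[i]-\vz[j]\|_2$, by the triangle inequality for $\vx=\hx-\vz$.
\item[(c)] This is \eqref{eq:ncc} with $\|\vz\|_{\bd}$ added to both sides, since $L/\sqrt{p}+1=2/\kappa$.
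\item[(d)] By \eqref{eq:labels}, $\|\vz[i]\|_2\le\|\vz[i]\|_1\le\|\hx[i]-\vy[i]\|_1+\|\noise[i]\|_1$ for $i\in\samp$.
\end{itemize}
The two ends of \eqref{eq:chain} give $D\le K\eta\,(1+\kappa)/(1-\kappa)=K\eta\,(L+3\sqrt{p})/(L-\sqrt{p})$, which is \eqref{eq:bound}.
\end{proof}

The saving comes from keeping the empirical error in $D$. The proof in \cite{TBJ} eliminates this term, and does so in two ways through a two-branch lower bound (their (9)). One branch gives a cone inequality between the intra-cluster and boundary errors (their (10)). The other leads to a bound on the boundary error alone (their (11)--(13)). A last computation combines the two. In \eqref{eq:chain} the empirical error occurs at both ends with the same coefficient as in $D$, so it never has to be eliminated. The two branches, the cone inequality, the boundary bound and the final substitution all disappear. What remains is one step for each hypothesis: optimality, clustering, the NCC and the label model.

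The two results that follow are not needed for Theorem \ref{thm:main}. The first shows that a longer argument could not give a better constant.

\begin{lemma}
For every $p\ge1$, $K>0$ and $L>\sqrt{p}$, there is an instance of Theorem \ref{thm:main} with $\eta=1$ and a solution $\hx$ such that $\|\hx-\vx\|_{\edges}=K\big(1+4\sqrt{p}/(L-\sqrt{p})\big)$.
\end{lemma}

\begin{proof}
Put $r:=L/\sqrt{p}$, $b:=2K/(r-1)$ and $a:=K+b$, so that $rb=K+a$. Choose an integer $m\ge rb/K$. Then $a/m$, $b/m$ and $rb/m$ are all at most $K$. Take a star with centre $0$ and two sets $A$, $B$ of $m$ leaves each. Edges to $A$ have weight $a/m$, and edges to $B$ have weight $b/m$. The clusters are $\{0\}\cup A$ and $B$, and all nodes are sampled. The NCC holds because, for every $\vz$, the triangle inequality gives
\[
r\|\vz\|_{\bd}\le (K+a)\|\vz[0]\|_2+K\sum_{i\in B}\|\vz[i]\|_2,
\qquad
a\|\vz[0]\|_2\le\|\vz\|_{\intra}+K\sum_{i\in A}\|\vz[i]\|_2 .
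\]

Let $\ve:=(1,0,\dots,0)^T$. Let $\vx$ equal $\ve$ on $B$ and vanish elsewhere, and let the only wrong label be $\vy[0]=\ve$. Thus $\eta=1$. For any signal $\vu$, a leaf $i$ and its edge contribute at least $W_{0,i}\|\vu[0]-\vy[i]\|_2$ to $K\emp(\vu)+\|\vu\|_{\edges}$, because $W_{0,i}\le K$. Hence
\[
K\emp(\vu)+\|\vu\|_{\edges}\ge (K+b)\|\vu[0]-\ve\|_2+a\|\vu[0]\|_2\ge a .
\]
The signal $\hx=\vy$ attains the value $a$, so it solves \eqref{eq:nlasso} with $\lambda=1/K$. Its error is $\|\hx-\vx\|_{\edges}=a+b=K(1+4/(r-1))$.
\end{proof}

The second result concerns the verification of the NCC by network flows.

\begin{definition}
A flow assigns real numbers $h(i,j)=-h(j,i)$ to the two orientations of each edge $\{i,j\}\in\edges$. Its demand at node $i$ is $d[i]:=\sum_{j:\{i,j\}\in\edges}h(i,j)$.
\end{definition}

The hypothesis below is the one that \cite[Lemma 4]{TBJ} imposes on each coordinate, and we keep the summation by parts used there. That lemma sums over coordinates and obtains the NCC with constants $K$ and $L$. We average over directions instead, as in the classical isometric embedding of Euclidean space into $L_1$. This gains a factor $\sqrt{p}$.

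\begin{lemma}
\label{lem:flow}
Let $K,L>0$. Suppose that for every $s:\nodes\to\mathbb{R}$ there is a flow with $h(i,j)=\operatorname{sign}(s[i]-s[j])\,LW_{i,j}$ on $\bd$ and $|h(i,j)|\le W_{i,j}$ on $\intra$, whose demands satisfy $|d[i]|\le K$ on $\samp$ and vanish elsewhere. Then $\samp$ satisfies the NCC with constants $K$ and $L\sqrt{p}$.
\end{lemma}

\begin{proof}
Define $\|s\|_{\mathcal{S}}$ for a scalar signal $s$ as in the case $p=1$. Antisymmetry of the flow gives $\sum_{\{i,j\}\in\edges}(s[i]-s[j])h(i,j)=\sum_{i\in\nodes}s[i]d[i]$. Therefore
\[
L\|s\|_{\bd}
=\sum_{i\in\samp}s[i]d[i]-\sum_{\{i,j\}\in\intra}(s[i]-s[j])h(i,j)
\le K\sum_{i\in\samp}|s[i]|+\|s\|_{\intra}.
\]
Given a graph signal $\vz$, take $s[i]=\mathbf{g}^T\vz[i]$ with $\mathbf{g}$ a standard Gaussian vector in $\mathbb{R}^p$. Every $\mathbf{v}\in\mathbb{R}^p$ satisfies $\mathbb{E}|\mathbf{g}^T\mathbf{v}|=\sqrt{2/\pi}\,\|\mathbf{v}\|_2$. Taking expectations of the two ends and cancelling $\sqrt{2/\pi}$ yields
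$L\|\vz\|_{\bd}\le K\sum_{i\in\samp}\|\vz[i]\|_2+\|\vz\|_{\intra}$.
This is \eqref{eq:ncc} with $L\sqrt{p}$ in place of $L$.
\end{proof}

Consequently, if the flows of Lemma \ref{lem:flow} exist for some $L>1$, then Theorem \ref{thm:main} gives $\|\hx-\vx\|_{\edges}\le K(1+4/(L-1))\,\eta$ in every dimension $p$.

\end{document}
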